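# The Cost of Deterministic Policies in Noisy Communicating Markov Decision Processes with Risk-Seeking Utility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—**We consider discounted Markov decision processes in which $k$ players evaluate one reward stream by utilities $e^{\delta x}$, $\delta>0$. We ask what sure payment compensates all of them when a randomized policy is replaced by a deterministic, history-dependent one. Rewards are bounded by $1$, transition probabilities by $\theta\in[1/2,1)$, and the diameter by an integer $D\ge2$. If the risk sensitivities range over a fixed nondegenerate compact interval of $(0,\infty)$, the worst-case payment over all models and discount factors lies between $(2D-3)\log^*k-O(1)$ and $2D\log^*k+O(1)$. If they are only bounded away from zero, it is $\Theta(D\log\log k)$ as $k\to\infty$. The lower bounds use finite models, and the upper bounds extend to positive utilities with Lipschitz logarithm. An example shows that one risk-averse player can raise the payment to the order $1/(1-\beta)$, where $\beta$ is the discount factor.

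**Keywords—**Markov decision processes, Utility constraints, Exponential utility, Deterministic policy, Lower bound, Iterated logarithm.

## 1. INTRODUCTION AND PROBLEM FORMULATION

When several players share the reward of a Markov decision process (MDP), each may demand a minimum level of his own expected utility. Kadota, Kurano and Yasuda [1] proved that, under the Slater condition, such a problem has a saddle-point and a constrained optimal policy. Their argument needs the set of reward distributions to be convex, so it needs randomized policies. The group may have to draw lots to decide whose preferences are followed.

In this paper, we determine how closely the conclusion of [1] can be approached without randomization, for risk-seeking exponential utilities in noisy communicating models. A deterministic policy can use the observed transitions as its source of chance. Waiting until they suffice to select one of $k+1$ policies costs a reward of order $\log k$. We show that the true worst-case cost is unbounded but far smaller. It has the order $\log^*k$ for bounded risk sensitivities and $\log\log k$ for unbounded ones.

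Later work on general utilities and utility constraints gives solution methods based on enlarged state spaces or linear programming [2–5]. Randomization can be removed in nonatomic models with total reward criteria [6], but a countable model is never nonatomic. For linear criteria it can often be replaced by time sharing [7,8], which does not reproduce a lottery under a nonlinear utility. We know of no earlier bounds for the question studied here.

Two ideas in our proofs have precedents. The use of past observations as a random device, block by block, appears in repeated games [9]. Periods whose lengths grow as a tower, or doubly exponentially, appear in learning with few switches [10,11]. There the model is unknown, whereas here it is known.

We use the model $(S,\{A(i)\}_{i\in S},q,r)$ of [1], with a countable state space $S$, compact action sets $A(i)$, transition probabilities $q_{ij}(a)$ and rewards $r(i,a,j)$. An initial distribution $\nu$ and a policy $\pi$, which may be randomized and history dependent, determine the law of the state-action process $\{X_t,\Delta_t\}$. We write $P_\pi$ and $E_\pi$, omitting $\nu$. For $0<\beta<1$, put

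$$r_t:=r(X_t,\Delta_t,X_{t+1}),\qquad \mathcal B:=\sum_{t=0}^\infty\beta^tr_t,\qquad H:=\frac1{1-\beta}.$$

A policy is *deterministic* if every action is a function of the preceding history. We fix $\theta\in[1/2,1)$ and an integer $D\ge2$.

**ASSUMPTION 1.**

(i) *$|r(i,a,j)|\le1$ for all $i,a,j$.*

(ii) *$q_{ij}(a)\le\theta$ for all $i,a,j$.*

(iii) *For all $i,j\in S$, some deterministic policy reaches $j$ from $i$ in expected time at most $D$.*

Condition (iii) bounds the diameter of the model (cf. [12]). Following such a policy until $j$ is reached will be called a *walk* to $j$.

The problem of [1] is the following.

**Problem A:** *maximize $E_\pi g(\mathcal B)$ subject to $E_\pi h_l(\mathcal B)\le\alpha_l$ for all $l$.*

We say that $u:\mathbf R\to(0,\infty)$ has *rate* $\delta$ if $|\log u(x)-\log u(y)|\le\delta|x-y|$ for all $x,y$. We treat the case where $g$ and all $-h_l$ are such functions. Examples are $e^{\delta x}$, $e^{-\delta x}$, their positive combinations, and logistic functions. The objective and the constraints play the same role below, so we list them together as $u_1,\dots,u_k$, with $k\ge3$.

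For $0<\delta_-<\delta_+\le\infty$, let $G_k(\delta_-,\delta_+)$ be the infimum of the numbers $G\ge0$ with the following property. For every model satisfying Assumption 1, every $\beta,\nu,\pi$, and all $u_1,\dots,u_k$ with finite rates $\delta_l\in[\delta_-,\delta_+]$, there is a deterministic policy $\sigma$ such that

$$E_\sigma u_l(\mathcal B)\ge e^{-\delta_lG}E_\pi u_l(\mathcal B),\qquad 1\le l\le k. \tag{1.1}$$

For $u_l(x)=e^{\delta_lx}$, this says that $\sigma$ with a sure payment $G$ is as good as $\pi$ for every player. Equivalently, no certainty equivalent $u_l^{-1}(Eu_l(\mathcal B))$ falls by more than $G$.

Logarithms are natural, and $\log^*k$ is the number of applications of $\log$ needed to bring $k$ to a value at most $1$. We shall prove

$$(2D-3)\log^*k-C\le G_k(\delta_-,\delta_+)\le2D\log^*k+C\qquad(\delta_+<\infty), \tag{1.2}$$

$$\tfrac19D\log\log k-C\le G_k(\delta_-,\infty)\le100D\log\log k+C. \tag{1.3}$$

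Throughout, $C$ denotes constants depending only on $\theta,D,\delta_-,\delta_+$. In the lower bounds, the model and the discount factor depend on $k$.

A *plan* is an initial state together with a deterministic policy. The next fact is standard.

**LEMMA 1.1.** (Cf. [13].) *Let $F$ be an event of positive probability determined by the history up to time $t$, and let $f$ be a bounded measurable $\mathbf R^n$-valued function of trajectories. Then $E_\pi(f(X_t,\Delta_t,X_{t+1},\dots)\mid F)$ is a convex combination of the expectations of $f$ under at most $n+1$ plans.*

PROOF. Realize the randomization of $\pi$ by independent uniform variables. Given these variables and the history up to time $t$, the future follows a plan. The mean of a bounded random vector lies in the convex hull of its values, so Carathéodory's theorem applies. ∎

The upper bounds are proved in Section 2. Section 3 gives the lower bounds, followed by two examples on the scope of the results.

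## 2. DETERMINISTIC POLICIES FOR UTILITY-CONSTRAINED MDPS

We divide time into blocks. To reproduce the reward distribution of a block of length $L$ approximately, it suffices to choose among polynomially many plans. The transitions of a much shorter preceding block can make this choice. The main difficulty is that an expected utility may be dominated by a single rare path, which supplies no randomness.

For a finite path $\omega$ with $n$ steps and rewards $r_0,\dots,r_{n-1}$, let

$$\varphi_\omega(x):=\sum_{t<n}\beta^tr_t+\beta^nx.$$

This maps $[-H,H]$ into itself. Let $\|\cdot\|$ be the supremum norm on that interval. Then $\|\varphi_\omega-\mathrm{id}\|\le2n$. If $\varphi'$ maps $[-H,H]$ into itself and $\psi$ is $1$-Lipschitz on $\mathbf R$, the triangle inequality gives

$$\|\varphi\circ\varphi'-\psi\circ\psi'\|\le\|\varphi-\psi\|+\|\varphi'-\psi'\|. \tag{2.1}$$

A *run* is a plan with an almost surely finite stopping time. Its *outcome* is the path observed up to that time. A *schedule of depth $m$* consists of an initial run started from $\nu$, then $m$ further runs, and finally a plan followed forever. Each run after the first, and the final plan, is chosen as a function of the previous outcomes. It starts at its own initial state, wherever the previous run ended.

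A *record* $\zeta=(\omega_0,\dots,\omega_j)$ is a sequence of outcomes. Its probability is denoted by $P(\zeta)$, and $\varphi_\zeta:=\varphi_{\omega_0}\circ\dots\circ\varphi_{\omega_j}$. The value $\mathcal B'$ of the schedule is $\varphi_{(\omega_0,\dots,\omega_m)}$ applied to the present value of the final plan.

**LEMMA 2.1.** *For every schedule of depth $m$, there is a deterministic policy $\sigma$ such that, for every $\delta$ and every $u$ of rate $\delta$,*

$$E_\sigma u(\mathcal B)\ge e^{-2\delta D(m+1)}Eu(\mathcal B').$$

PROOF. Join consecutive parts of the schedule by walks, and ignore these walks in all later choices. This defines a deterministic policy. If $\tau$ is the total length of the $m+1$ walks, then $|\mathcal B-\mathcal B'|\le2\tau$ by (2.1). Given the outcomes and the final trajectory, $\tau$ has mean at most $D(m+1)$. Jensen's inequality completes the proof. ∎

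A *weighting* of outcomes or records, with *target* $\psi$ and *allowance* $\gamma$, is a function $w$ satisfying

$$0\le w(\zeta)\le P(\zeta)\exp\{-\delta_+(\|\varphi_\zeta-\psi\|-\gamma)^+\}, \tag{2.2}$$

where $\infty\cdot0=0$. All targets will be affine with slope in $(0,1]$. By (2.1), condition (2.2) is preserved under concatenation if we multiply the weights, compose the targets and add the allowances.

Write $|w|:=\sum_\zeta w(\zeta)$. We call $w$ *$n$-fine* if $w(\zeta)\le|w|/n$ for all $\zeta$. The zero function is allowed.

**LEMMA 2.2.** *Let $w$ be $n$-fine, let $K<n$, and let $\lambda_1,\dots,\lambda_K\ge0$ have sum at most $1$. Then there are $K$ disjoint sets such that the $c$-th has weight at least $(1-K/n)\lambda_c|w|$.*

PROOF. Fill the sets in turn, closing each as soon as it has the required weight. Each exceeds its requirement by at most $|w|/n$, so enough weight remains for the later sets. ∎

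For a path $\omega$ of length $L\ge13$, define its *label* by $z:=\lfloor L\varphi_\omega(0)\rfloor/L$, and put $\psi_z(x):=z+\beta^Lx$. There are at most $2L^2+1$ labels, and $\|\varphi_\omega-\psi_z\|\le1/L$. If $\delta_+<\infty$, set

$$\kappa:=\tfrac12(1-\theta)e^{-\delta_+(4D+2)},\qquad W(L):=(1+\kappa)^L,\qquad\gamma(L):=1/L.$$

If $\delta_+=\infty$, set

$$\kappa:=\tfrac12(1-\theta),\qquad W(L):=\kappa^{13}\binom L{13},\qquad\gamma(L):=1/L+13(4D+2).$$

In both cases, let $n(L):=W(L)/(3L^3)$. The following lemma deals with the rare paths.

**LEMMA 2.3.** *Let $p$ be the distribution of the label of the first $L$ steps of a plan. There are at most $3L^2$ runs $R$, numbers $\lambda_R\ge0$ with sum at most $1$, and weightings $w_{R,z}$ of the outcomes of $R$, such that*

(i) *$w_{R,z}$ is $n(L)$-fine, with target $\psi_z$ and allowance $\gamma(L)$;*

(ii) *for each $R$, the $w_{R,z}$ have disjoint supports;*

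(iii) *$\sum_R\lambda_R|w_{R,z}|\ge(1-1/L)p(z)$ for every $z$.*

PROOF. All weightings not specified below are zero. Call $z$ *light* if every path with label $z$ has probability at most $p(z)/n(L)$. The first run follows the given plan for $L$ steps and has $\lambda_R=1-1/L$. For each light $z$, weight the paths with label $z$ by their probabilities. This settles the light labels.

For any other $z$, choose a path $\omega=(i_0,a_0,\dots,i_L)$ with label $z$ and $P(\omega)>p(z)/n(L)$. We add a run with $\lambda_R=1/(3L^3)$, consisting of $L$ stages. Stage $t$ starts at $i_t$ and uses $a_t$. If the next state differs from $i_{t+1}$, the stage continues with a walk to $i_{t+1}$.

The direct transition has probability $q_t:=q_{i_ti_{t+1}}(a_t)\le\theta$. Call any other result of the stage a *detour* if its walk has at most $2D$ steps. By Markov's inequality, the detours have total probability at least $(1-\theta)/2$. By (2.1), the map $\varphi$ of a detour is within $4D+2$ of that of the direct transition.

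Give weight $q_t$ to the direct transition. Divide the weight $\kappa q_t$ among the detours in proportion to their probabilities, and give the remaining results weight zero. Define $w_{R,z}$ by multiplying over the stages. If $\delta_+=\infty$, retain only the outcomes with exactly $13$ detours.

The weight of a detour is at most $2\kappa/(1-\theta)$ times its probability, so (2.2) holds in both cases. Every outcome has weight at most $\prod_tq_t=P(\omega)$, while $|w_{R,z}|=W(L)P(\omega)$. Hence $w_{R,z}$ is $n(L)$-fine, and

$$\lambda_R|w_{R,z}|=n(L)P(\omega)>p(z).$$

At most $2L^2+1$ runs have been added, so the bounds on their number and on $\sum_R\lambda_R$ hold. ∎

**THEOREM 2.1.** *Under Assumption 1, (1.1) can be achieved with $G=2D\log^*k+C$ if $\delta_+<\infty$, and with $G=100D\log\log k+C$ if $\delta_+=\infty$.*

PROOF. *Block lengths.* If $\delta_+<\infty$, let $L_{j+1}:=\lceil(1+\kappa)^{L_j/5}\rceil$ and $m:=\log^*k$. If $\delta_+=\infty$, let $L_{j+1}:=L_j^2$ and $m:=\lceil\log_2\log k\rceil$. For a sufficiently large constant $L_1\ge13$, we have

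$$L_{j+1}\ge2L_j,\qquad n(L_j)\ge9L_jL_{j+1}^4\quad(j\ge1),\qquad L_{m+1}\ge k. \tag{2.3}$$

For the last inequality in the first case, observe that $y_j:=L_j\log(1+\kappa)/10$ satisfies $y_1\ge1$ and $y_{j+1}\ge e^{y_j}$. Choose also a constant $L_0$ with $\theta^{-L_0}\ge18L_1^4$.

Under $\pi$, cut the trajectory into blocks of lengths $L_1,\dots,L_m$ and an infinite tail. Let $Z_1,\dots,Z_m$ be the labels of the blocks. For $\mathbf z=(z_1,\dots,z_j)$, let $p(\mathbf z)$ be the probability that $(Z_1,\dots,Z_j)=\mathbf z$, and put $\psi_{\mathbf z}:=\psi_{z_1}\circ\dots\circ\psi_{z_j}$. We consider only those $\mathbf z$ with $p(\mathbf z)>0$.

*The runs.* We construct a schedule such that the records $(\omega_0,\dots,\omega_j)$ carry weightings $w_{\mathbf z}$ with disjoint supports. Each $w_{\mathbf z}$ will be $n_j$-fine, with target $\psi_{\mathbf z}$, allowance $\gamma_j$ and $|w_{\mathbf z}|\ge c_jp(\mathbf z)$. Here

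$$n_0:=\theta^{-L_0},\qquad n_j:=n(L_j)\ \ (j\ge1),\qquad\gamma_j:=2L_0+\sum_{i=1}^j\gamma(L_i).$$

The initial run follows any deterministic policy for $L_0$ steps. With $w=P$ and the identity as target, this gives the case $j=0$, with $c_0=1$.

Suppose that stage $j<m$ is complete, and fix $\mathbf z$. By Lemma 1.1, the conditional distribution of $Z_{j+1}$ given $\mathbf z$ is a mixture of the label distributions of at most $3L_{j+1}^2$ plans. Apply Lemma 2.3 to each plan, and multiply its coefficients by the weight of that plan in the mixture. We obtain at most $9L_{j+1}^4$ runs satisfying (i)–(iii) for the conditional distribution.

Use Lemma 2.2 to divide the support of $w_{\mathbf z}$ among these runs. After a record $\zeta$, perform the run $R(\zeta)$ to which it is assigned. Unassigned records are continued arbitrarily and receive weight zero. Put

$$w_{(\mathbf z,z)}(\zeta,\omega):=w_{\mathbf z}(\zeta)\,w_{R(\zeta),z}(\omega).$$

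This is at most $w_{\mathbf z}(\zeta)|w_{R(\zeta),z}|/n_{j+1}\le|w_{(\mathbf z,z)}|/n_{j+1}$. Thus all requirements hold at stage $j+1$, with

$$c_{j+1}=c_j\,(1-9L_{j+1}^4/n_j)(1-1/L_{j+1}).$$

*The final plan.* Let $\widetilde{\mathcal B}$ be the present value of the tail under $\pi$, discounted to its own starting time. For each $\mathbf z=(z_1,\dots,z_m)$, Lemma 1.1 represents the $k$ numbers $E_\pi(u_l(\psi_{\mathbf z}(\widetilde{\mathcal B}))\mid\mathbf z)$ by a mixture of at most $k+1\le9L_{m+1}^4$ plans. Divide the support of $w_{\mathbf z}$ among them by Lemma 2.2. By (2.3), the product of all the factors lost is at least

$$\tfrac12\prod_{j=1}^m(1-1/L_j)^2\ge\tfrac14.$$

For $x\in[-H,H]$, (2.2) gives

$$P(\zeta)\,u_l(\varphi_\zeta(x))\ge e^{-\delta_l\gamma_m}\,w_{\mathbf z}(\zeta)\,u_l(\psi_{\mathbf z}(x)).$$

Under $\pi$, (2.1) gives $|\mathcal B-\psi_{(Z_1,\dots,Z_m)}(\widetilde{\mathcal B})|\le\sum_j1/L_j\le1$. Since $u_l>0$, we may discard the unassigned records and obtain

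$$Eu_l(\mathcal B')\ge\tfrac14e^{-\delta_l(\gamma_m+1)}E_\pi u_l(\mathcal B).$$

By Lemma 2.1, (1.1) holds with $G=2D(m+1)+\gamma_m+1+(\log4)/\delta_-$. This is at most $2Dm+C$ in the first case. In the second, it is at most $(54D+26)m+C$, and $(54D+26)/\log2\le100D$. ∎

In particular, the theorem applies to the constrained optimal policy of [1, Corollary 2.2] whenever $g$ and the $-h_l$ have the stated rates.

## 3. LOWER BOUNDS IN THE EXPONENTIAL CASE

In this section, all models are finite and $\nu$ is concentrated at one state. Put $\mathcal B_T:=\sum_{t<T}\beta^tr_t$ and $\Sigma_T:=\sum_{t<T}r_t$. If $(1-\beta)T^2\le1$, then $|\mathcal B_T-\Sigma_T|\le1$. The first lemma reduces comparisons of policies to a finite horizon.

**LEMMA 3.1.** *Let $\delta>0$ and $T\ge1$, and let $V(\delta)$ be the maximum of $E\exp(\delta\beta^T\mathcal B)$ over all initial states and policies. Every policy satisfies $Ee^{\delta\mathcal B}\le V(\delta)Ee^{\delta\mathcal B_T}$. Moreover, every policy can be changed from time $T$ on so that*

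$$Ee^{\delta\mathcal B}\ge e^{-2\delta D}V(\delta)Ee^{\delta\mathcal B_T}.$$

PROOF. The maximum exists because the set of distributions of $\mathcal B$ is weakly compact [1, Lemma 2.1]. The first claim follows by conditioning at time $T$. For the second, walk to a maximizing state, use a maximizing policy, and apply Jensen's inequality as in Lemma 2.1. ∎

We call the latter behavior the *$\delta$-continuation*.

Both lower bounds use a finite family of lotteries and an integer switching time $d\ge1$. A state is a triple $(v,p,\xi)$, where $v$ is a lottery, $p\in\{0,\dots,d-1\}$ is a counter, and $\xi=\pm1$ is a coin. The actions are as follows.

- *Select $v'$*, available everywhere, sets the lottery to $v'$ and the counter to $d-1$.
- *Advance*, available if $p>0$, lowers the counter by one.
- *Wait*, available everywhere, keeps the lottery and the counter.
- *Play*, available if $p=0$, plays the lottery $v$ as specified below.

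The first three actions pay $-1$ and toss the coin afresh, with equal probabilities.

**THEOREM 3.1.** *If $\delta_+<\infty$, then $G_k(\delta_-,\delta_+)\ge(2D-3)\log^*k-C$. This holds already for finite models and utilities $e^{\delta x}$ with $\delta\in[\delta_-,\delta_+]$.*

The players will be the leaves of a tree, and each will have a favorite lottery. Every level of the tree forces one more switch. The risk sensitivities are spaced so that the observed rewards do not help to separate the players in time.

PROOF. *Players.* Let $d:=D-1$ and $s:=1/(3D)$. Let $n_1$ be a sufficiently large integer depending only on $D,\delta_-,\delta_+$, and define

$$T_0:=0,\qquad T_j:=T_{j-1}+n_j^{14},\qquad n_{j+1}:=4^{T_j}\quad(j\ge1).$$

For $m\ge1$, players and lotteries are indexed by $v=(v_1,\dots,v_m)$ with integers $0\le v_j<n_j$. Their number is $k_0:=n_1\cdots n_m$. Put

$$x_v:=s+s\sum_jv_jn_j^{-2}\in[s,2s],\qquad\delta_v:=\delta_-+\sum_jv_jn_j^{-10}\in[\delta_-,\delta_+].$$

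Both increase in the lexicographic order. If $v$ and $v'$ first differ at position $j$, then

$$|x_v-x_{v'}|\ge\tfrac12sn_j^{-2},\qquad|\delta_v-\delta_{v'}|\ge\tfrac12n_j^{-10}. \tag{3.1}$$

*Lotteries.* Let $\delta(\cdot)$ interpolate the points $(x_v,\delta_v)$ linearly. Following the envelope formula for incentive compatible menus (cf. [14]), set

$$\mu(x):=1-2s-\int_s^x\tanh(\delta(y)y)\,dy\in[1-3s,1-2s].$$

Playing $v$ keeps the lottery and the counter, tosses a fair coin $\xi'$, and pays $\mu(x_v)+x_v\xi'$. Assumption 1(i),(ii) hold. Any lottery and counter can be reached within $d$ steps, and waiting for the desired coin adds one step on average. Hence (iii) holds.

Let $\Lambda_v(\delta):=\delta\mu(x_v)+\log\cosh(\delta x_v)$ be the logarithmic moment generating function of lottery $v$. The function $\Lambda:=\max_v\Lambda_v$ is $1$-Lipschitz. We have

$$\frac{d}{dx}\left\{\mu(x)+\delta_v^{-1}\log\cosh(\delta_vx)\right\}=\tanh(\delta_vx)-\tanh(\delta(x)x). \tag{3.2}$$

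This has the sign of $x_v-x$, so $\Lambda(\delta_v)=\Lambda_v(\delta_v)$.

Define the *regret* of a step for player $v$ to be $(\Lambda(\delta_v)-\Lambda_{v'}(\delta_v))/\delta_v$ if $v'$ is played, and $\Lambda(\delta_v)/\delta_v+1$ otherwise. Regrets are nonnegative, and those of the second kind are at least $2-1/D$. A completed switch therefore has regret at least

$$K:=d(2-1/D)=2D-3+1/D.$$

Suppose that $v$ and $v'$ first differ at position $j$. The lexicographic interval between them contains two consecutive indices that also first differ at $j$. The absolute value of (3.2) is at least $s\cosh^{-2}(2s\delta_+)\,|\delta_v-\delta(x)|$. Integrating between the consecutive indices and using (3.1), we find that playing $v'$ has regret at least

$$\tfrac18s^2\cosh^{-2}(2s\delta_+)\,n_j^{-12}\ge n_j^{-13}. \tag{3.3}$$

*One level of the tree.* Fix a deterministic policy $\sigma$, and put $Y_t(v):=\exp\{\delta_v\Sigma_t-t\Lambda(\delta_v)\}$. Suppose that $v_1,\dots,v_j$ have been chosen, where $0\le j<m$. Write $n:=n_{j+1}$ and $v^c:=(v_1,\dots,v_j,c,0,\dots,0)$ for $0\le c<n$. We claim that some $c$ satisfies

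$$E_\sigma Y_{T_{j+1}}(v^c)\le n^{-1}e^{5/\sqrt n-\delta_-K}\,E_\sigma Y_{T_j}(v^0). \tag{3.4}$$

Let *class $c$* consist of the lotteries beginning with $(v_1,\dots,v_j,c)$. There are at most $2^{T_j}\le\sqrt n$ histories of positive probability at time $T_j$. Call $c$ *new* if none of them ends in a state whose lottery is in class $c$. At least $n-\sqrt n$ classes are new.

Fix one such history, and consider the next $n^{14}$ steps. Let $Q_c$ be their law under $\sigma$ when the coin in a play of $v'$ is given the probabilities

$$e^{\delta x_{v'}\xi'}/(2\cosh(\delta x_{v'})),\qquad\delta=\delta_{v^c}.$$

Let $\mathcal R_c$ be the total regret of these steps for player $v^c$. Multiplying the likelihood ratios gives

$$E_\sigma\left(Y_{T_{j+1}}(v^c)/Y_{T_j}(v^c)\mid\text{history}\right)=E_{Q_c}\exp(-\delta_{v^c}\mathcal R_c). \tag{3.5}$$

We have $|\delta_{v^c}-\delta_{v^0}|\le n^{-9}$ and $(\log\cosh)''\le1$. Hence each step contributes at most $n^{-18}/2$ to the relative entropy of $Q_c$ with respect to $Q_0$. By Pinsker's inequality, their total variation distance is at most $n^{-2}$.

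Let $F_c$ be the event that more than half of these steps are plays in class $c$. These events are disjoint, so $\sum_cQ_c(F_c)\le1+1/n$. Outside $F_c$, (3.3) gives $\mathcal R_c\ge n/2$. If $c$ is new, then $F_c$ requires a complete switch within these steps, so $\mathcal R_c\ge K$ on $F_c$. The sum of (3.5) over the new classes is therefore at most

$$(1+1/n)e^{-\delta_-K}+ne^{-\delta_-n/2}\le(1+2/n)e^{-\delta_-K}.$$

Also $Y_{T_j}(v^c)\le\exp(2T_jn^{-9})Y_{T_j}(v^0)\le e^{1/n}Y_{T_j}(v^0)$. Sum over the histories and average over the new classes. Since $e^{1/n}(1+2/n)/(n-\sqrt n)\le e^{5/\sqrt n}/n$, we obtain (3.4).

*Comparison.* Let $T:=T_m$. As $\sum_j5/\sqrt{n_j}\le1$, repeated use of (3.4) yields a player $v$ with

$$E_\sigma Y_T(v)\le k_0^{-1}e^{1-\delta_-Km}.$$

For large $n_1$, we have $\delta_-K\ge\delta_v(2D-3)$. Take $\beta$ with $(1-\beta)T^2\le1$. Lemma 3.1 gives

$$E_\sigma e^{\delta_v\mathcal B}\le k_0^{-1}V(\delta_v)\exp\{T\Lambda(\delta_v)+1+\delta_v-\delta_v(2D-3)m\}.$$

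Let $\pi$ draw $v$ uniformly, switch to it in $d$ steps, play it until time $T$, and then use the $\delta_v$-continuation. For every $v$,

$$E_\pi e^{\delta_v\mathcal B}\ge k_0^{-1}V(\delta_v)\exp\{T\Lambda(\delta_v)-\delta_v(4D+1)\}.$$

Thus every deterministic policy lowers some certainty equivalent by at least $(2D-3)m-4D-2-1/\delta_-$.

Finally, $k_0\le n_{m+1}$, and $n_{j+1}^{15}\le\exp(n_j^{15})$ for all $j\ge1$. Hence $\log^*k_0\le m+\log^*(n_1^{15})$. Given $k$, take $m:=\log^*k-\log^*(n_1^{15})-1$, so that $k_0<k$, and repeat utilities to obtain $k$ players. If this $m$ is less than $1$, the assertion holds by the choice of $C$. ∎

When the risk sensitivities are unbounded, a player may value only an unbroken sequence of successes. Every use of the noise then has a price.

**THEOREM 3.2.** *We have $G_k(\delta_-,\infty)\ge\frac19D\log\log k-C$. This holds already for finite models and utilities $e^{\delta x}$ with $\delta\ge\delta_-$.*

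PROOF. *The model.* We may assume that $k$ is large in terms of $D$. Put

$$d:=\lfloor D/2\rfloor,\qquad m:=\lfloor\tfrac13\log\log k\rfloor,\qquad N:=dm,\qquad T:=k^3+1.$$

Choose $\Gamma\ge2\max\{\delta_-,\log(k3^T)\}$, and take $\beta$ with $(1-\beta)T^2\le1$. Players and lotteries are indexed by the points $\frac12+\frac l{2k}$, $1\le l\le k$. Player $y$ has risk sensitivity $\delta_y:=\Gamma y$.

Remove the action *wait*. Add two *broken* states, distinguished by a coin, and an action *quit*, available everywhere, which pays $-1$ and leads to either broken state with probability $1/2$. The only actions at a broken state are *select* and *quit*. The process starts at a broken state.

A play of $x$ is a *success* with probability $e^{-\Gamma x^2/2}\le1/2$. It then pays $x$ and leads to $(x,0,1)$. Otherwise it pays $-1$ and leads to one of the broken states, with equal probabilities. Any given state can be reached within $d$ steps with probability $1/2$. Repeating the attempt takes at most $2d\le D$ steps on average, so Assumption 1 holds.

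Call every step other than a success *bad*. For a path $\omega$ of length $T$, let $\mathcal R_y(\omega)$ be the number of bad steps plus the sum of $(x-y)^2/2$ over the successes, where $x$ is the lottery played. Since

$$\delta_yx-\Gamma x^2/2=\delta_y\left\{y/2-(x-y)^2/(2y)\right\},$$

we have

$$P(\omega)e^{\delta_y\Sigma_T(\omega)}\le\exp\{\delta_y(Ty/2-\mathcal R_y(\omega))\}. \tag{3.6}$$

*Choice of a player.* Fix a deterministic policy $\sigma$. We shall find $y$ such that $\mathcal R_y>N$ on every path of length $T$ and positive probability.

Consider the histories $\zeta$ of positive probability that have at most $N$ bad steps and end with a bad step. Let $t_1<\dots<t_j$ be the times immediately after the maximal stretches of bad steps in $\zeta$. Put

$$\varepsilon_0:=5^{-N-2},\qquad\varepsilon(\zeta):=\varepsilon_0\prod_{i=1}^j\frac1{4t_i^2}.$$

Such a history is determined by $t_1,\dots,t_j$ together with a word of length at most $N$ over four letters. The word records, for each bad step, its coin and whether it ends its stretch. There are at most $5^N$ words, and $\sum_{t\ge1}1/(4t^2)<1/2$. Hence $\sum_\zeta\varepsilon(\zeta)\le1/25$.

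For each $\zeta$ with $\varepsilon(\zeta)\ge1/k$ whose last state has a lottery $x(\zeta)$, exclude the players with $|y-x(\zeta)|<\varepsilon(\zeta)$. Their number is at most $4k\varepsilon(\zeta)+1\le5k\varepsilon(\zeta)$. At most $k/5$ players are excluded in all. Let $y$ be one of the others.

*Counting interruptions.* Suppose that a path of length $T$ and positive probability has $\mathcal R_y\le N$. Call a success following a bad step a *return*. The bad stretch before a return has at least $d$ steps, so there are at most $m$ returns. Let $t_j$ be the time of the $j$-th return, and let $\varepsilon_j$ be the value of $\varepsilon$ at the history up to that time. The first return exists and has $t_1\le N$, so $\varepsilon_1\ge\varepsilon_0^8$.

If $\varepsilon_j\ge1/k$, the choice of $y$ implies that the stretch of successes starting at $t_j$ has at most $2N/\varepsilon_j^2$ steps. The following bad stretch has at most $N$ steps. Since $t_j\le1/\varepsilon_j$ and $4N\le1/\varepsilon_j$,

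$$t_j+2N/\varepsilon_j^2+N\le\varepsilon_j^{-3}<T.$$

Thus there is another return, with $t_{j+1}\le\varepsilon_j^{-3}$ and $\varepsilon_{j+1}\ge\varepsilon_j^7/4\ge\varepsilon_j^8$.

For large $k$ we have $8^m(N+2)\log5\le\log k$, because $\log8<3$. By induction, $\varepsilon_j\ge\varepsilon_0^{8^j}\ge1/k$ for all $j\le m$. Hence there are $m+1$ returns, a contradiction.

*Comparison.* There are at most $3^T$ paths, so (3.6) gives

$$E_\sigma e^{\delta_y\Sigma_T}\le3^Te^{\delta_y(Ty/2-N)}.$$

Let $\pi$ draw $y$ uniformly, switch to it, and play it as long as it succeeds, using the $\delta_y$-continuation from time $T$ on. For every $y$,

$$E_\pi\left(e^{\delta_y\Sigma_T};\ y\text{ is drawn}\right)\ge k^{-1}e^{\delta_y(Ty/2-2d)}.$$

By Lemma 3.1 and the choice of $\Gamma$, every deterministic policy lowers some certainty equivalent by at least $N-3D-3$. Since $d\ge D/3$, the theorem follows. ∎

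Theorems 2.1, 3.1 and 3.2 prove (1.2) and (1.3). For Problem A, the lower bounds take the following form.

**COROLLARY 3.1.** *Let $\delta_+<\infty$. For all large $k$, there is a finite instance of Problem A, with $k$ constraint functions $h_l(x)=-e^{\delta_lx}$, $\delta_l\in[\delta_-,\delta_+]$, which satisfies Assumption 1 and the Slater condition and has the following property. No deterministic policy is feasible, even if $(2D-3)\log^*k-C$ is added to $\mathcal B$. For $\delta_+=\infty$, the same holds with $\frac19D\log\log k-C$.*

PROOF. Take the policy $\pi$ constructed above, and set $\alpha_l:=-e^{-\delta_l}E_\pi e^{\delta_l\mathcal B}$. Then $\pi$ satisfies every constraint strictly. The required certainty equivalents are those of $\pi$ less one, so the claim follows after enlarging $C$. ∎

We next show that the upper bounds depend on the players' sharing one reward stream. Let the state be a fair coin, and let there be $k$ actions. Suppose that player $l$ has utility $e^x$ and receives his own reward, which is $1$ under action $l$ and $0$ otherwise. Denote his present value by $\mathcal B^l$. Drawing one action uniformly and keeping it gives every player an expected utility of at least $e^H/k$.

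A deterministic policy uses fewer than $k/2$ actions, over all histories, in its first $T:=\lfloor\log_2k\rfloor-1$ steps. The events $\{\mathcal B^l>H/2\}$ are disjoint. Hence some player whose action is unused in those steps has

$$Ee^{\mathcal B^l}\le(2/k)e^{\beta^TH}+e^{H/2}.$$

As $\beta\to1$, the necessary payment is therefore at least $T-\log2-o(1)$, which has the order $\log k$.

Finally, the upper bounds cannot be extended to arbitrary risk-averse exponential utilities.

**PROPOSITION 3.1.** *There are a model with eight states, satisfying Assumption 1 for some $D$, and a constant $c>0$ with the following property. For all large $H$ divisible by $20$, there is a policy $\pi$ such that every deterministic policy has a certainty equivalent at least $cH$ below that of $\pi$ for one of the utilities $e^x$, $e^{2x}$, $-e^{-200x}$.*

PROOF. A state consists of a position in $\{0,1,2,3\}$ and a fair coin tossed at every step. The process starts at position $0$, from which one moves to position $1$ or $2$ by choice, with reward $0$. Staying at position $1$ pays $2/3$. Staying at position $2$ pays $0$ or $1$ according to the new coin. From either, one may *leave* for position $3$, with reward $-1$. Position $3$ pays $-1$ and leads to position $0$ or $3$ with equal probabilities.

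Let $T:=H/5$. The policy $\pi$ draws $l\in\{1,2\}$ uniformly, stays at position $l$ until time $T$, and then uses the $l$-continuation. Under $\pi$, we have $\mathcal B\ge-\beta^TH\ge-0.82H$.

Suppose first that a deterministic policy leaves before time $H/20$ with positive probability. Then some path, of probability at least $4^{-4H}$, leaves before that time and remains at position $3$ until time $4H$. On this path,

$$\mathcal B\le-H+H/10+2e^{-4}H\le-0.86H.$$

The certainty equivalent for $-e^{-200x}$ is at most $-0.86H+(4\log4)H/200\le-0.83H$.

Otherwise, the policy stays at one fixed position until time $H/20$. Let $l$ be the other position in $\{1,2\}$. The function $f(\delta):=\delta^{-1}\log((1+e^\delta)/2)$ is increasing, with $f(1)<0.63$ and $f(1.6)>0.68$. Also $\beta^t\ge0.8$ for $t\le T$.

Thus, for risk sensitivity $l\beta^t$ and $1\le t<T$, staying at position $l$ has the largest one-step certainty equivalent of all actions. Staying at the other position falls short by at least $0.01$. Successive conditioning and Lemma 3.1 show that the certainty equivalent for $e^{lx}$ falls by at least $0.008(H/20-1)-2D-\log2$. ∎

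We have not determined the exact coefficient of $\log^*k$ between $2D-3$ and $2D$. It also remains open whether a bound of this order holds with risk-averse players whose risk aversion is small compared with $1/D$.
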